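# A Short Regret Proof for Neural Combinatorial Clustered Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual combinatorial bandit, an agent repeatedly picks $K$ out of $N$ arms while learning how their rewards depend on their contexts. The NeUClust algorithm of Atalar and Joe-Wong does so by clustering the arms and scoring the clusters with two neural networks. We give a proof of its $\widetilde O(\widetilde d\sqrt T)$ regret bound that takes a few lines and cites no external result. It needs only hypotheses used in the original proof, and its bound is at most a single term of the original bound. The argument also shows that those hypotheses limit the horizon $T$. We therefore give a second short proof that drops the responsible hypothesis, using published estimates for the base arm network. Some of the hypotheses appear only inside the original proof. We show that if they are omitted, as in the printed theorem, the regret can be linear.

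## 1 Introduction

A recommender system that shows several items at once faces a contextual combinatorial bandit problem. Each item is a "base arm" with a known context, and the displayed set is a "super arm." Most algorithms pass optimistic estimates of the base arm rewards to an optimization oracle. NeUClust (Atalar and Joe-Wong 2025, henceforth AJ) instead selects one cluster of arms and plays the $K$ arms in it with the largest upper confidence bounds (UCBs). The main theorem of AJ bounds its regret by $\widetilde O(\widetilde d\sqrt T)$, where $\widetilde d$ is an effective dimension.

**Drawbacks of the existing proof.** AJ first bound the output of the base arm network using the perturbation theory of Allen-Zhu, Li, and Song (2019). They propagate this bound through the super arm network and use that network's output as an optimism offset. They then add a clustering error and sum four regret terms. Five hypotheses that the theorem does not list enter along the way. We record them as (H1)–(H5).

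**Idea of our approach.** *If the contexts are nonnegative unit vectors, two sets that share an arm cannot have nearly orthogonal mean contexts.* Applied to the played cluster and itself, this fact proves the regret bound directly. Applied to a computed cluster and a true one, it shows that the played cluster is exactly the optimal cluster after boundedly many rounds. Neither argument involves the super arm network.

### Related Work

The only earlier analysis of NeUClust that we know is that of AJ. The upper estimate in (5) below is their first step, and we add the lower estimate that makes their remaining steps unnecessary.

Neural confidence bounds are due to Zhou, Li, and Gu (2020), and their combinatorial version to Hwang, Chai, and Oh (2023). Our second proof follows the latter's optimism and summation steps. It pairs played arms with optimal arms as in matroid bandits (Kveton et al. 2014). Top-$K$ selection under symmetric nonlinear rewards appears in Agarwal et al. (2018). Charging separately for the rounds before clusters are identified is standard (Gentile, Li, and Zappella 2014).

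### Our Contributions

- We give an **elementary proof of AJ's bound** under the hypotheses of their proof (Theorem 1). It has no failure probability and places no condition on either network.
- We prove the **same rate without (H5)** (Theorem 2). This version applies to arbitrarily long horizons with fixed constants.
- We give a **counterexample to the printed statement** (Proposition 1), so the unlisted hypotheses cannot all be removed.

## 2 Problem Formulation

We write $[N]=\{1,\dots,N\}$ and $\mathbf x\cdot\mathbf y$ for the inner product. Assumptions are numbered as in AJ.

### Bandit Setting

In round $t\in[T]$ the agent sees **contexts** $\mathbf x_{t,1},\dots,\mathbf x_{t,N}\in\mathbb R^d$ and plays a **super arm** $S_t\subset[N]$ of size $K$. It observes a super arm reward and, for each $i\in S_t$, the value $h_{t,i}+\xi_{t,i}$. Here $h_{t,i}=h(\mathbf x_{t,i})\in[0,1]$ for an unknown function $h$, and the noise $\xi_{t,i}$ is conditionally centered and $\zeta$-sub-Gaussian.

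### Reward Functions

A super arm $S$ has expected reward $u(S,\mathbf h_{t,S})$, where $\mathbf h_{t,S}=[h_{t,i}]_{i\in S}$.

**Assumption 1.** $|h_{t,i}-h_{t,j}|\le B'\|\mathbf x_{t,i}-\mathbf x_{t,j}\|_1$.

**Assumption 2.** $|u(S,\mathbf a)-u(S,\mathbf b)|\le B\|\mathbf a-\mathbf b\|_1$.

**Assumption 3.** If $\mathbf a\le\mathbf b$ entrywise, then $u(S,\mathbf a)\le u(S,\mathbf b)$.

### Regret Formulation

With $S_t^*$ an optimal super arm in round $t$, the regret is
$$\mathcal R(T)=\sum_{t=1}^T\rho_t,\qquad \rho_t=u(S_t^*,\mathbf h_{t,S_t^*})-u(S_t,\mathbf h_{t,S_t}).$$

## 3 The NeUClust Algorithm

**Super arm selection.** NeUClust partitions the arms by $k$-means into clusters $\mathcal A_{t,1},\dots,\mathcal A_{t,M}$, either in every round or once at the start. In each cluster it finds the $K$ arms with the largest UCBs $v_{t,i}$. It scores these $M$ candidates using their UCBs and the super arm network, and plays the best. We write $c_t$ for the label of the played cluster. How $c_t$ is chosen will not matter.

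**The UCBs** (needed only for Theorem 2). The base arm network is the ReLU network $f(\mathbf x;\boldsymbol\theta)=\sqrt m\,\mathbf W_L\sigma(\cdots\sigma(\mathbf W_1\mathbf x))$ of width $m$ and depth $L\ge2$. It has the symmetric Gaussian initialization $\boldsymbol\theta_0$ of Hwang, Chai, and Oh (2023, Section 3.1). The weights $\boldsymbol\theta_t$ come from $J$ gradient steps of size $\eta_1$ on half the total squared prediction error plus $\frac{m\lambda_1}{2}\|\boldsymbol\theta-\boldsymbol\theta_0\|_2^2$. With $\mathbf g_{t,i}=\nabla_{\boldsymbol\theta}f(\mathbf x_{t,i};\boldsymbol\theta_{t-1})/\sqrt m$, set
$$\mathbf Z_t=\lambda_1\mathbf I+\sum_{s\le t}\sum_{i\in S_s}\mathbf g_{s,i}\mathbf g_{s,i}^\top,\qquad w_{t,i}=\sqrt{\mathbf g_{t,i}^\top\mathbf Z_{t-1}^{-1}\mathbf g_{t,i}},$$
$$v_{t,i}=f(\mathbf x_{t,i};\boldsymbol\theta_{t-1})+\gamma_{t-1}w_{t,i}.$$
For a confidence level $\Delta\in(0,1)$ and a norm parameter $S$, the exploration factor is
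$$\begin{aligned}\gamma_t={}&\Gamma_{1,t}\Big(\zeta\sqrt{\log\tfrac{\det\mathbf Z_t}{\det\lambda_1\mathbf I}+\Gamma_{2,t}-2\log\Delta}+\sqrt{\lambda_1}S\Big)\\&+(\lambda_1+C_1tKL)\Big((1-\eta_1m\lambda_1)^{J/2}\sqrt{tK/\lambda_1}+\Gamma_{3,t}\Big).\end{aligned}\tag{1}$$
Here, with $\omega=m^{-1/6}\sqrt{\log m}$ and constants $C_{\Gamma,j}>0$,
$$\Gamma_{1,t}^2=1+C_{\Gamma,1}(tK/\lambda_1)^{7/6}L^4\omega,\qquad \Gamma_{2,t}=C_{\Gamma,2}(tK)^{5/3}L^4\lambda_1^{-1/6}\omega,$$
$$\Gamma_{3,t}=C_{\Gamma,3}(tK/\lambda_1)^{7/6}L^{7/2}\big(1+\sqrt{tK/\lambda_1}\big)\omega.$$

## 4 Regret Analysis

**Definition 1** (Jacot, Gabriel, and Hongler 2018). Let $\mathbf X$ have the $TN$ contexts as rows, and put $\widetilde{\mathbf H}^{(1)}=\boldsymbol\Sigma^{(1)}=\mathbf X\mathbf X^\top$. For $\mathbf z\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma^{(\ell)})$, let
$$\boldsymbol\Sigma^{(\ell+1)}=2\mathbb E[\sigma(\mathbf z)\sigma(\mathbf z)^\top],\qquad \mathbf D^{(\ell)}=2\mathbb E[\sigma'(\mathbf z)\sigma'(\mathbf z)^\top],$$
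$$\widetilde{\mathbf H}^{(\ell+1)}=\widetilde{\mathbf H}^{(\ell)}\odot\mathbf D^{(\ell)}+\boldsymbol\Sigma^{(\ell+1)},$$
where $\odot$ is the entrywise product. The **neural tangent kernel matrix** is $\mathbf H=(\widetilde{\mathbf H}^{(L)}+\boldsymbol\Sigma^{(L)})/2$.

**Assumption 4.** Every context is a unit vector whose two halves are equal, and $\mathbf H\succeq\lambda_0\mathbf I$ with $\lambda_0>0$.

**Definition 2.** The **effective dimension** is $\widetilde d=\log\det(\mathbf I+\mathbf H/\lambda_1)/\log(1+TN/\lambda_1)$.

The diagonal entries of $\mathbf H$ equal $(L+1)/2$, and $\det(\mathbf I+\mathbf H/\lambda_1)\ge1+\operatorname{tr}\mathbf H/\lambda_1$. Hence $\widetilde d\ge1$.

Let $\bar{\mathbf x}_t(A)$ be the mean round-$t$ context of a set $A$ of arms. The true clusters $\mathcal C_1,\dots,\mathcal C_M$ partition $[N]$, with labels matched to the computed clusters. The optimal cluster in round $t$ has label $c_t^*$. Write $\bar{\mathbf x}_{t,c}=\bar{\mathbf x}_t(\mathcal A_{t,c})$ and $\boldsymbol\mu_{t,c}=\bar{\mathbf x}_t(\mathcal C_c)$.

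**Assumption 5.** There are positive sequences $\delta_t$ (decreasing) and $P_t$ (non-decreasing) such that, in every round,
$$\bar{\mathbf x}_{t,c}\cdot\boldsymbol\mu_{t,c'}\le\delta_t\quad(c\ne c'),\qquad \bar{\mathbf x}_{t,c_t}\cdot\boldsymbol\mu_{t,c_t^*}\ge P_t.$$

**Assumption 6.** No entry of $\bar{\mathbf x}_{t,c_t}$ or of any $\boldsymbol\mu_{t,c}$ is zero.

Assumption 5 constrains the run of the algorithm as well as the instance. Like AJ, we take it as given.

**Hypotheses from the original proof.** AJ introduce (H4) in the proof of their Theorem 1, and the other four in the proof of their Lemma 3.

- **(H1)** The contexts are entrywise nonnegative.
- **(H2)** A super arm's expected reward depends only on the collection of its base arm means. That is, $u(S,\cdot)$ is one symmetric function $u$ on $[0,1]^K$. (AJ drop the argument $S$ and apply Assumption 2 across different super arms.)
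- **(H3)** $S_t^*\subset\mathcal C_{c_t^*}$.
- **(H4)** $\delta_t\le C_5/t$ for a constant $C_5$.
- **(H5)** There are constants $Q,Y>0$ such that in every round some $c'\ne c_t$ satisfies
$$\|\boldsymbol\mu_{t,c'}\|_2\ge Y,\qquad \|\bar{\mathbf x}_{t,c_t}\|_2\|\boldsymbol\mu_{t,c'}\|_2\le Q\,\bar{\mathbf x}_{t,c_t}\cdot\boldsymbol\mu_{t,c'}.$$

AJ take $Q=(V+Z)/(2\sqrt{VZ})$, where $V,Z>0$ are constants with $V\boldsymbol\mu\le\bar{\mathbf x}\le Z\boldsymbol\mu$ entrywise. This gives the second inequality of (H5), because $(Z\boldsymbol\mu-\bar{\mathbf x})\cdot(\bar{\mathbf x}-V\boldsymbol\mu)\ge0$ implies $(V+Z)\,\bar{\mathbf x}\cdot\boldsymbol\mu\ge\|\bar{\mathbf x}\|_2^2+VZ\|\boldsymbol\mu\|_2^2\ge2\sqrt{VZ}\|\bar{\mathbf x}\|_2\|\boldsymbol\mu\|_2$.

As in AJ, asymptotic notation treats $N,K,d,L,\lambda_1,S,\zeta$ and the constants $B,B',P_1,C_5,Q,Y$ as fixed. The next condition collects their parameter choices. Theorem 1 does not need it.

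**Condition 1.** For a sufficiently large constant $C$,
$$\begin{aligned}m&\ge C\max\big\{T^6N^6L^6\lambda_0^{-1}\max(\lambda_0^{-4},1)\log\tfrac{T^2N^2L}{\Delta},\ L^{-3/2}K^{-1/2}\lambda_1^{1/2}\log^{3/2}\tfrac{TNL^2}{\Delta}\big\},\\ \tfrac{m}{\log^3m}&\ge C\max\big\{\lambda_1^{-1}L^{24}(TK)^{10},\ (TK/\lambda_1)^7L^{14}(\lambda_1+TKL)^6(1+\sqrt{TK/\lambda_1})^6\big\}.\end{aligned}$$
With $\mathbf h=[h_{t,i}]_{t,i}$, $D=(\lambda_1+C_3TKL)\sqrt{TK/\lambda_1}$, and the constants $C_1,C_2,C_3$ of Hwang, Chai, and Oh (2023, Theorem 1),
$$\eta_1=\frac{C_1}{m(TKL+\lambda_1)},\quad \lambda_1\ge C_2LK,\quad J=\Big\lceil\frac{2TKL\log D}{C_1\lambda_1}\Big\rceil,\quad S\ge\sqrt{2\mathbf h^\top\mathbf H^{-1}\mathbf h}.$$

We have corrected three slips in AJ. Their $J$ has the wrong sign, their round-$t$ UCB uses the not yet available $\gamma_t$, and their network has one more layer than their kernel. They also impose an upper limit on $\lambda_1$, which we do not need.

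The lemmas below are stated under Assumptions 1–6 and (H1)–(H3). All proofs are in the Appendix.

**Lemma 1** (Overlap). *For nonempty $A,A'\subset[N]$,*
$$\bar{\mathbf x}_t(A)\cdot\bar{\mathbf x}_t(A')\ge\frac{|A\cap A'|}{|A|\,|A'|}.$$

This lemma alone yields the main theorem of AJ.

**Theorem 1** (Regret bound). *Let Assumptions 1–6 and (H1)–(H5) hold, and put $G=BK\min\{1,B'\sqrt{2d}\}$. For any hyperparameters, NeUClust satisfies*
$$\mathcal R(T)\le\frac{GC_5Q\sqrt N}{Y}\,(1+\log T).\tag{2}$$
*In particular, $\mathcal R(T)=\widetilde O(\widetilde d\sqrt T)$.*

**Comparison with the original bound.** One summand of AJ's final bound is $B'BKC_5NQ\sqrt d\,(2\sqrt T-1)/Y$. Since $\sqrt{2N}\le N$ and $1+\log T\le2\sqrt T-1$, the right side of (2) is at most that summand.

The proof of Theorem 1 also gives $T\le C_5Q\sqrt N/Y$. So with fixed constants, the hypotheses of the original proof cannot hold for long horizons. This explains why the bound can be proved without any reference to learning. Two more lemmas let us discard (H5), and with it this restriction.

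**Lemma 2** (Cluster identification). *If $\delta_t<\min\{P_t,N^{-2}\}$, then $\mathcal A_{t,c_t}=\mathcal C_{c_t^*}$.*

**Lemma 3** (Regret of one round). *Suppose that $S_t^*\subset\mathcal A_{t,c_t}$ and that, for some $e_t\ge0$ and every arm $i$,*
$$h_{t,i}\le v_{t,i}+e_t\le h_{t,i}+2\gamma_{t-1}w_{t,i}+2e_t.\tag{3}$$
*Then $\rho_t\le2B\sum_{i\in S_t}(\gamma_{t-1}w_{t,i}+e_t)$.*

Inequality (3) is the published confidence bound that AJ also use. As in the work it comes from, we now treat the context sequence as given in advance.

**Theorem 2** (Regret bound without (H5)). *Let Assumptions 1–6, (H1)–(H3) and Condition 1 hold. Put*
$$T_0=\big|\{t\le T:\delta_t\ge\min\{P_t,N^{-2}\}\}\big|,\qquad \Lambda=1+\widetilde d\log(1+TN/\lambda_1).$$
*With probability at least $1-3\Delta$,*
$$\mathcal R(T)\le BKT_0+O\Big(B\sqrt{KT\Lambda}\,\big(\zeta\sqrt{\Lambda+\log(1/\Delta)}+\sqrt{\lambda_1}S+1\big)\Big).\tag{4}$$
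*Under (H4), $T_0\le C_5\max\{N^2,1/P_1\}$, and so $\mathcal R(T)=\widetilde O(\widetilde d\sqrt T)$.*

Since $\mathcal R(T)\le BKT$ always, taking $\Delta=1/(3T)$ gives the same rate in expectation.

**Dependence on $\delta_t$ and the cluster means.** In Theorem 2, $\delta_t$ need not tend to zero. It only has to fall below a fixed threshold.

AJ write the true cluster means without a time index, although their contexts vary with time. One could therefore read the means as fixed vectors of norm at most one. By (H1) and Assumption 6, their entries are then at least some $\nu>0$, so
$$\bar{\mathbf x}\cdot\boldsymbol\mu\ge\nu\|\bar{\mathbf x}\|_1\ge\nu\|\bar{\mathbf x}\|_2\|\boldsymbol\mu\|_2.$$
For $M\ge2$ this is (H5) with $Q=1/\nu$ and $Y=\nu$. The proof of Theorem 1 never uses the definition of $\boldsymbol\mu_{t,c}$, so it covers this reading too.

## 5 Examples

The first example refutes the theorem as printed in AJ. The second shows that the hypotheses of Theorem 2 allow arbitrarily long horizons and leave a real learning problem.

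**Proposition 1.** *For every $T$ there are two instances with $N=6$, $K=M=2$ and $d=8$, with the following properties. In both, $\widetilde d\le2L+3$ and $\mathbf h^\top\mathbf H^{-1}\mathbf h\le2^{L+1}$. When $k$-means is seeded with one arm from each true cluster, both satisfy Assumptions 1–6 with $B,B',\delta_t,P_t$ independent of $T$.*

*(a) In the first, NeUClust has $\mathcal R(T)\ge T/10$ for all hyperparameters.*

*(b) The second also satisfies (H1)–(H4) with $C_5=1$, yet some choice of arms within the played clusters has regret $T/10$.*

## 6 Conclusion

Under the hypotheses of its original proof, the regret bound for NeUClust follows from one inequality about means of nonnegative unit vectors. Combined with standard optimism, the same inequality gives the bound without the hypothesis that limits the horizon. In both cases it is Assumption 5 that controls the choice of cluster. Whether the super arm network can be shown to learn this choice remains open.

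## Appendix A: Proofs

### The Main Theorem

**Proof of Lemma 1.** We have
$$|A||A'|\,\bar{\mathbf x}_t(A)\cdot\bar{\mathbf x}_t(A')=\sum_{i\in A}\sum_{j\in A'}\mathbf x_{t,i}\cdot\mathbf x_{t,j}.$$
Every term is nonnegative by (H1), and the $|A\cap A'|$ terms with $i=j$ equal $1$. ∎

**Proof of Theorem 1.** Two nonnegative unit vectors are at $\ell_2$ distance at most $\sqrt2$, so $|h_{t,i}-h_{t,j}|\le\min\{1,B'\sqrt{2d}\}$. By (H2) and Assumption 2, $\rho_t\le G$.

Lemma 1 with $A=A'=\mathcal A_{t,c_t}$, followed by (H5) and Assumption 5, gives
$$\frac1{\sqrt N}\le\|\bar{\mathbf x}_{t,c_t}\|_2\le\frac{Q\delta_t}{Y}.\tag{5}$$
By (H4), therefore, $1\le C_5Q\sqrt N/(Yt)$ for every $t\le T$, and so $\rho_t\le GC_5Q\sqrt N/(Yt)$. Summing over $t$ proves (2). The last claim follows from $\widetilde d\ge1$. ∎

This proof uses Assumption 5 only for the played cluster. It uses neither (H3) nor the symmetry of $u$, and it allows the contexts to depend on past rewards.

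### Removing (H5)

**Proof of Lemma 2.** If $\mathcal A_{t,c}$ meets $\mathcal C_{c'}$, Lemma 1 gives $\bar{\mathbf x}_{t,c}\cdot\boldsymbol\mu_{t,c'}\ge N^{-2}>\delta_t$, so $c=c'$ by Assumption 5. Hence the two partitions coincide, label by label. Likewise, $\bar{\mathbf x}_{t,c_t}\cdot\boldsymbol\mu_{t,c_t^*}\ge P_t>\delta_t$ forces $c_t=c_t^*$. ∎

**Proof of Lemma 3.** Let $\pi:S_t\to S_t^*$ be a bijection that fixes $S_t\cap S_t^*$ pointwise. The set $S_t$ carries the $K$ largest UCBs in a cluster containing $S_t^*$, so $v_{t,\pi(i)}\le v_{t,i}$. By (3),
$$h_{t,\pi(i)}\le v_{t,\pi(i)}+e_t\le v_{t,i}+e_t\le h_{t,i}+2\gamma_{t-1}w_{t,i}+2e_t.$$
Put $\mathbf a=[h_{t,\pi(i)}]_{i\in S_t}$ and $\mathbf b=[h_{t,i}]_{i\in S_t}$, and let $\mathbf a\vee\mathbf b$ be their entrywise maximum. By (H2) and Assumptions 3 and 2,
$$\rho_t=u(\mathbf a)-u(\mathbf b)\le u(\mathbf a\vee\mathbf b)-u(\mathbf b)\le2B\sum_{i\in S_t}(\gamma_{t-1}w_{t,i}+e_t).\qquad∎$$

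**Proof of Theorem 2.** Work on the event of Fact 1 below. Put $W=\sum_t\sum_{i\in S_t}w_{t,i}^2$ and $\gamma=\max_{t\le T}\gamma_t$. Each of the $T_0$ exceptional rounds costs at most $BK$. In every other round, Lemma 2 and (H3) let us apply Lemma 3. By Cauchy–Schwarz,
$$\mathcal R(T)\le BKT_0+2B\gamma\sqrt{KTW}+2BK\sum_{t=1}^Te_t.\tag{6}$$

It remains to insert the parameters. Condition 1 gives $m/\log^3m=\Omega(T^{16})$, that is, $\omega=O(T^{-8/3})$. Thus $W=O(\Lambda)$ and $\sum_te_t=O(\gamma+1)$ by Fact 1. Also, $\Gamma_{1,t}$, $\Gamma_{2,t}$ and $T\,\Gamma_{3,t}$ are $O(1)$.

Two terms of (1) are left. Applying $\log\det(\mathbf I+\mathbf A)\le\operatorname{tr}\mathbf A$, for $\mathbf A\succeq0$, to each update of $\mathbf Z_t$ gives $\log(\det\mathbf Z_t/\det\lambda_1\mathbf I)\le W$. The term containing $J$ is at most a constant times
$$De^{-\eta_1m\lambda_1J/2}\le D^{\lambda_1/(TKL+\lambda_1)}=O(1),$$
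since $D$ is polynomial in $T$. Hence
$$\gamma=O\big(\zeta\sqrt{\Lambda+\log(1/\Delta)}+\sqrt{\lambda_1}S+1\big),$$
and (6) yields (4).

Under (H4), an exceptional round satisfies $C_5/t\ge\min\{P_1,N^{-2}\}$, which gives the bound on $T_0$. ∎

### Results from Other Works

Fact 1 is used only for Theorem 2, and Fact 2 only for Proposition 1.

**Fact 1** (Hwang, Chai, and Oh 2023, Lemmas 1 and 2 and Corollary 1). *Under Assumption 4 and Condition 1, the following holds with probability at least $1-3\Delta$, for an absolute constant $C'$. Inequality (3) holds for all $t$ and $i$ with*
$$e_t=C'\lambda_1^{-2/3}\big(\gamma_{t-1}(tK)^{1/6}L^{7/2}+(tK)^{2/3}\big)\omega,$$
*and*
$$\sum_{t=1}^T\sum_{i\in S_t}w_{t,i}^2\le2\widetilde d\log(1+TN/\lambda_1)+2+C'T^{5/3}K^{3/2}L^4\lambda_1^{-1/6}\omega.$$

These estimates concern the base arm network alone and do not depend on the rule that selects $S_t$ from past data. Their width requirement has two parts, both implied by Condition 1. The first is the first line of Condition 1 without the factor $\lambda_0^{-1}$, and that factor is at least $2/(L+1)$. The second is a lower bound on $m/\log^3m$ of order $T^{10}$, whereas Condition 1 supplies order $T^{16}$.

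**Fact 2** (Du et al. 2019, Theorem 3.1). *If the contexts are unit vectors and no two are parallel, then $\mathbf X\mathbf X^\top\odot\mathbf D^{(1)}$ is positive definite.*

## Appendix B: Details of the Examples

**Proof of Proposition 1.** Let $\mathcal C_1=\{1,2,3\}$ and $\mathcal C_2=\{4,5,6\}$. Fix $0<\varepsilon\le10^{-3}$, values $s_i\in\{0.3,0.4\}$, and distinct numbers $\varepsilon_{t,i}\in[\varepsilon,2\varepsilon]$. Put $\mathbf x_{t,i}=(\mathbf y_{t,i},\mathbf y_{t,i})/\sqrt2$, where
$$\mathbf y_{t,i}=\begin{cases}(s_i-\varepsilon_{t,i},\ b_{t,i},\ \varepsilon_{t,i},\ \varepsilon_{t,i}),&i\in\mathcal C_1,\\(\varepsilon_{t,i},\ \varepsilon_{t,i},\ s_i-\varepsilon_{t,i},\ b_{t,i}),&i\in\mathcal C_2,\end{cases}$$
and $b_{t,i}>0$ makes the norm $1$. Let $h(\mathbf x)$ be $\mathbf a\cdot\mathbf x$ clipped to $[0,1]$, with $\mathbf a=(1,0,1,0,1,0,1,0)/\sqrt2$, and let $u$ be the sum. Then $h_{t,i}=s_i$. Assumptions 1–3 and 6 hold with $B=B'=1$, as do (H1) and (H2).

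*Clusters.* Any two contexts have inner product at least $4\varepsilon^2$, and contexts from different true clusters have inner product at most $8\varepsilon$. Each true cluster has diameter below $0.2$, and the two are more than $1.4$ apart. So $k$-means with the stated seeding returns them exactly.

*Kernel.* By symmetry of the Gaussian distribution,
$$\mathbf D^{(\ell)}=\tfrac12\mathbf 1\mathbf 1^\top+\tfrac12\mathbb E[\operatorname{sgn}(\mathbf z)\operatorname{sgn}(\mathbf z)^\top].$$
The Schur product theorem then gives
$$\widetilde{\mathbf H}^{(\ell+1)}\succeq\widetilde{\mathbf H}^{(\ell)}\odot\mathbf D^{(\ell)}\succeq\tfrac12\widetilde{\mathbf H}^{(\ell)}.$$
The contexts are distinct positive unit vectors, so no two are parallel. Fact 2 gives $\widetilde{\mathbf H}^{(2)}\succ0$, hence $\mathbf H\succ0$, and Assumption 4 holds.

The same chain gives $\mathbf H\succeq2^{-L}\mathbf X\mathbf X^\top$. Since $\mathbf h=\mathbf X\mathbf a$ and $\|\mathbf a\|_2^2=2$, we get $\mathbf h\mathbf h^\top\preceq2^{L+1}\mathbf H$, that is, $\mathbf h^\top\mathbf H^{-1}\mathbf h\le2^{L+1}$.

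If all $\varepsilon_{t,i}$ were equal to $\varepsilon$, there would be only four distinct contexts. Then $\mathbf H$ would have rank at most $4$ and trace $TN(L+1)/2$, so Bernoulli's inequality would give $\widetilde d\le2(L+1)$. By continuity, $\widetilde d\le2L+3$ once the $\varepsilon_{t,i}$ are close enough to $\varepsilon$.

*(a)* Take $\varepsilon=10^{-3}$ and the values $(0.4,0.3,0.3)$ in each cluster. Assumption 5 holds with $\delta_t=8\varepsilon+1/t$ and $P_t=4\varepsilon^2$, whichever cluster is played or called optimal. The best pair earns $0.8$, while a pair inside one cluster earns at most $0.7$. Hence $\mathcal R(T)\ge T/10$.

*(b)* Take $\varepsilon=10^{-3}/T$ and the values $(0.4,0.4,0.3)$ in each cluster. Both clusters contain an optimal pair, so we may set $c_t^*=c_t$ and satisfy (H3). Assumption 5 holds with $\delta_t=1/t$ and, by Lemma 1, $P_t=1/3$. Always including the arm of value $0.3$ loses $1/10$ per round. ∎
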